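\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cqa}[1]{\textnormal{\textsc{Certainty}}(#1)}
\newcommand{\net}{\textnormal{\textsc{Net}}(Q)}
\newcommand{\tol}{\mathrm{tol}}
\newcommand{\Qpr}{Q_{\mathrm{priv}}}
\newcommand{\Qpu}{Q_{\mathrm{pub}}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\ul}[1]{\underline{#1}}

\begin{document}

\title{A Dichotomy for Consistent Query Answering on Constant-Free Queries with Self-Joins Outside Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
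We consider databases that violate their primary keys. For a Boolean query $Q$, the problem $\cqa{Q}$ asks whether all repairs of a given database satisfy $Q$. A dichotomy into PTIME and coNP-complete is known for conjunctive queries without self-joins. With self-joins, it is known for special shapes, such as paths, rooted trees and queries with two atoms. We prove the dichotomy for every constant-free union of conjunctive queries in which each cycle of the incidence graph either uses only relation names that occur once in the query, or uses only relations whose key consists of all attributes. Arities and nonempty keys are arbitrary, and self-joins outside cycles are unrestricted. In particular, the dichotomy holds for all constant-free Berge-acyclic unions of conjunctive queries, and for these the applicable case can be computed from the query.
\end{abstract}

\section{Introduction}
\label{sec:intro}

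A database assembled from several sources often holds different tuples with the same primary key. \emph{Consistent query answering}~\cite{ABC99} evaluates queries on such a database without cleaning it first. A \emph{repair} keeps one tuple for each key value of each relation, and a Boolean query $Q$ is \emph{certain} if it is true in all repairs. For a fixed $Q$, we write $\cqa{Q}$ for the problem of deciding this. It belongs to coNP when $Q$ is a union of conjunctive queries.

The complexity depends on how the joins meet the keys, which we underline. The problem is in PTIME for $R(\ul x,y),S(\ul y,z)$ and coNP-complete for $R(\ul x,y),S(\ul z,y)$~\cite{FM07}. It also depends on \emph{self-joins}, that is, on repeated relation names: all path queries without self-joins are tractable, while some with self-joins are coNP-complete~\cite{KOW21}. Work on the classification has been guided by the following conjecture and by its extension to unions.

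\begin{conjecture}
\label{conj}
For each Boolean conjunctive query $Q$, $\cqa{Q}$ is in PTIME or coNP-complete.
\end{conjecture}

Koutris and Suciu~\cite{KS14} proved it for queries without self-joins in which every key is a single attribute or all attributes. Koutris and Wijsen~\cite{KW17} removed the restriction on keys. In the presence of self-joins, Koutris, Ouyang and Wijsen settled path queries~\cite{KOW21}, and then rooted trees and a larger class of Berge-acyclic queries with simple keys~\cite{KOW24}. Padmanabha, Segoufin and Sirangelo~\cite{PSS24} settled queries with two atoms.

In this paper we show that self-joins need only be excluded from cycles. The \emph{query graph} $G[Q]$ is the bipartite multigraph on the atoms and variables of $Q$ that has one edge for each position of each atom. Different disjuncts use different variables. A relation is \emph{all-key} if its key consists of all attributes, and \emph{keyed} otherwise. A relation name is \emph{repeated} if it occurs in two or more atoms of $Q$, counted over all disjuncts. We call $Q$ \emph{tame} if every cycle of $G[Q]$ contains no repeated name or contains no keyed atom. Keys are always nonempty. The main result is the following.

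\begin{theorem}
\label{thm:main}
For every tame, constant-free union $Q$ of Boolean conjunctive queries, $\cqa{Q}$ is in PTIME or coNP-complete.
\end{theorem}

Every query without self-joins is tame. So is every \emph{Berge-acyclic} query, meaning one whose graph is a forest, whatever its keys and self-joins. For constant-free queries, Theorem~\ref{thm:main} therefore contains the PTIME/coNP-complete dichotomies of~\cite{KS14,KW17,KOW21,KOW24}, and it applies to unions as well. As in~\cite{KS14}, relations that are not repeated may also be declared consistent (Proposition~\ref{prop:consistent}). For a large subclass, the classification is effective.

\begin{theorem}
\label{thm:effective}
There is an algorithm that takes a constant-free union $Q$ of Boolean conjunctive queries with no keyed atom on a cycle, and correctly reports either that $\cqa{Q}$ is in PTIME or that it is coNP-complete. This includes all constant-free Berge-acyclic unions.
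\end{theorem}

\begin{example}
\label{ex:intro}
Consider the queries
\begin{align*}
H &= R(\ul x,y),\ S(\ul y,x),\ T(\ul x,u),\ A(\ul u),\ T(\ul y,v),\ B(\ul v),\\
H' &= R(\ul x,y,z),\ R(\ul z,x,y).
\end{align*}
The query $H$ has both a cycle and a self-join, and none of the dichotomies above applies to it. It is tame, since its only cycle goes through $R$ and $S$. We will see that $\cqa{H}$ is in PTIME. The query $H'$ is not tame.
\end{example}

The proof uses two earlier dichotomies as black boxes: the one for queries without self-joins, and the one for the logic MMSNP. Section~\ref{sec:prelim} states them and fixes notation. In Section~\ref{sec:dichotomy} we cut a tame query into a part without self-joins and a part with no keyed atom on a cycle, and give the condition that separates the two complexities. Section~\ref{sec:acyclic} classifies queries of the second kind, by a fixpoint algorithm that disconnects the non-key positions of the database. Section~\ref{sec:ptime} recombines the two parts using propagation, \textsc{2Sat} and matroid partition. Section~\ref{sec:hard} proves hardness when this fails.

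\section{Preliminaries}
\label{sec:prelim}

The key of a relation of arity $n$ consists of its first $k$ positions, where $1\le k\le n$. An \emph{instance} is a finite set of facts. A \emph{key-group} is a maximal set of facts with the same relation name and key. An instance is \emph{consistent} if all its key-groups are singletons, and a \emph{repair} selects one fact from each key-group.

From now on, a \emph{query} is a finite union of Boolean conjunctive queries without constants, called its \emph{disjuncts}. We write $|Q|$ for its number of atoms. A \emph{match} of a set of atoms in a set of facts is a map from variables to values that sends each atom to one of the facts. A query is \emph{connected} if each disjunct has a connected graph. Two parallel edges of $G[Q]$ count as a cycle, so an atom on no cycle has distinct variables.

An instance is \emph{safe} if some repair falsifies $Q$. Thus $\cqa{Q}$ is the complement of safety. We use three simple facts, often without mention.
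\begin{itemize}
\item Deleting whole key-groups preserves safety.
\item A consistent instance with a homomorphism to a safe consistent instance is safe.
\item If $Q$ is connected, a union of instances with pairwise disjoint values is safe if and only if each of them is.
\end{itemize}
All hardness statements refer to polynomial-time many-one reductions.

\subsection{Cuts}

Suppose that a connected disjunct $q$ is partitioned into sets of atoms $q_1,q_2$ that share exactly one variable $x$. To \emph{cut} $q$ at $x$ is to replace it by the two disjuncts
\[
q_1,\ P(x) \qquad\text{and}\qquad q_2,\ N(x),
\]
where $P,N$ are new unary relations. We call $P$ and $N$ \emph{dual markers}, and write $\ell^*$ for the dual of a marker $\ell$. Both new disjuncts are connected, and no cycle is created. A \emph{marking} of a set $V$ of values contains exactly one of $P(a),N(a)$ for each $a\in V$ and each dual pair.

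\begin{lemma}
\label{lem:cut}
Let $Q'$ arise from $Q$ by a sequence of cuts, and let $D$ be a set of facts without markers whose values lie in a finite set $V$. Then $Q$ is false on $D$ if and only if $Q'$ is false on $D\cup\mu$ for some marking $\mu$ of $V$.
\end{lemma}

\begin{proof}
By induction it suffices to treat one cut. If $Q$ is false, take $N(a)$ when $q_1$ has a match with $x\mapsto a$, and $P(a)$ otherwise. Then neither new disjunct has a match. Conversely, a match of $q$ with $x\mapsto a$ gives a match of one of the new disjuncts, whichever marker $a$ carries.
\end{proof}

\subsection{Known Results}

\begin{theorem}[\cite{KW17}]
\label{thm:kw}
If $q$ is a Boolean conjunctive query without self-joins, then $\cqa{q}$ is in PTIME or coNP-complete.
\end{theorem}

A \emph{forbidden pattern problem} is given by a finite relational signature, a finite set of colors, and finitely many \emph{patterns}. A pattern is a connected conjunctive query with colored variables, possibly a single variable without atoms. A finite structure belongs to the problem if its elements can be colored so that no pattern has a color-preserving match. These problems are definable in MMSNP.

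\begin{theorem}[\cite{FV98,Kun13,Bul17,Zhuk20}; see also~\cite{BMM21}]
\label{thm:mmsnp}
Every forbidden pattern problem is in PTIME or NP-complete, and a correct alternative can be computed from its description. It is decidable whether one forbidden pattern problem is contained in another.
\end{theorem}

The first statement combines the effective translation of MMSNP to finite-domain constraint satisfaction~\cite{FV98,Kun13} with the decidable criterion of~\cite{Bul17,Zhuk20}. The second is from~\cite{FV98}.

\begin{theorem}[Matroid partition~\cite{EF65}]
\label{thm:edmonds}
Given independence oracles for two matroids on a set $W$, one can decide in polynomial time whether $W$ is the union of an independent set of the first and an independent set of the second.
\end{theorem}

\section{The Dichotomy Theorem}
\label{sec:dichotomy}

Appendix~\ref{sec:simplify} reduces Theorem~\ref{thm:main} to queries of the following form.

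\begin{definition}[Normal Query]
A query is \emph{normal} if it is connected and its relation names are divided into \emph{private} and \emph{public} ones so that no private name is repeated, and the atoms of each cycle are either all private, or all public and all-key.
\end{definition}

Fix a normal query $Q$. A \emph{port} is a variable that occurs in both a private and a public atom. If we delete a port $x$ from the graph of its disjunct, each remaining component is adjacent to $x$ through private atoms only or through public atoms only, since otherwise some cycle would contain both kinds. We cut at $x$ between these two sorts of components. The first side receives a private marker $P_x$ and the second a public marker $N_x$. Let $Q'$ be the result of doing this at every port. Each disjunct of $Q'$ is entirely private or entirely public.

\begin{example}
In the query $H$, let $R,S$ be private and $T,A,B$ public. The ports are $x$ and $y$, and the three disjuncts after cutting are
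\[
R(\ul x,y),S(\ul y,x),P_x(x),P_y(y);\qquad
N_x(x'),T(\ul{x'},u),A(\ul u);\qquad
N_y(y'),T(\ul{y'},v),B(\ul v).
\]
\end{example}

\subsection{Networks}

\begin{definition}[Network]
A \emph{network} is an instance over the relations of $Q'$, together with disjoint pairs of its facts of the form $\{P_x(a),N_x(b)\}$, called \emph{wires}. A repair treats each wire as one key-group. The network is \emph{safe} if some repair falsifies $Q'$.
\end{definition}

Marker facts outside wires are \emph{fixed}, and a network with no fixed facts is \emph{pure}. We write $M+Y$ for $M$ with the marker facts $Y$ added as fixed facts. A marker $\ell$ is \emph{idle} if $M+t$ is safe for every safe pure network $M$ and every $\ell$-fact $t\notin M$. A port is idle if one of its two markers is. Let $\net$ be the problem of deciding safety of networks that contain no marker of an idle port.

\begin{lemma}
\label{lem:net}
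$\net$ and the complement of $\cqa{Q}$ reduce to each other.
\end{lemma}

\begin{proof}
Given an instance $I$, add the wire $\{P_x(a),N_x(a)\}$ for every port $x$ and value $a$. By Lemma~\ref{lem:cut}, the result is safe if and only if $I$ is. Then delete the wires of idle ports one by one. This does not affect safety, because such a wire can always select its idle marker.

Conversely, take an input of $\net$. We first make it pure. For each marker $\ell$ of a port that is not idle, fix a safe pure network $M_\ell$ and an $\ell^*$-fact $t\notin M_\ell$ with $M_\ell+t$ unsafe. For each fixed $\ell$-fact $u$, add a copy of $M_\ell+t$ on new values and make $\{u,t\}$ a wire. A falsifying repair must select $u$, and the copy is then harmless. So safety is unchanged.

Next we rename values in the private facts, including the $P_x$-facts. Each private relation occurs in one atom. At a position where that atom has the variable $y$, replace the value $a$ by the new value $(y,a)$. Then, for each wire $\{P_x((x,a)),N_x(b)\}$, replace $(x,a)$ by $b$ throughout. Since wires are disjoint, the combined renaming is injective for each variable. It therefore preserves key-groups and the matches of private disjuncts, and it leaves public facts untouched. All wires now have the form $\{P_x(b),N_x(b)\}$.

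Finally, add the wire $\{P_x(b),N_x(b)\}$ for each port $x$ and value $b$ for which it is missing. If $b$ has the form $(x,a)$, it occurs in no public fact other than markers, so $N_x(b)$ takes part in no match. Otherwise $b$ occurs at no position of $x$ in a private fact other than the new marker, so $P_x(b)$ takes part in no match. Safety is again unchanged. By Lemma~\ref{lem:cut}, the resulting network is safe if and only if its non-marker facts form a safe instance for $Q$.
\end{proof}

From now on we discard the idle ports and all disjuncts that contain their markers; \emph{network} means an input of $\net$. Let $\Qpr$ and $\Qpu$ be the unions of the remaining private and public disjuncts. They have no relation name in common.

\subsection{Conflicts}

A \emph{gadget} $(M,S)$ is a safe network $M$ with a finite set $S$ of marker facts not in $M$, its \emph{terminals}. A set $Y\subseteq S$ is safe if $M+Y$ is. A \emph{circuit} is a minimal unsafe subset of $S$, and it is \emph{long} if it has at least three members. If $Z$ is a circuit and $\emptyset\ne Z'\subseteq Z$, then $Z'$ is a circuit of the gadget $(M+(Z\setminus Z'),Z')$.

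Markers $\ell$ and $m$ \emph{conflict}, written $\ell\sim m$, if some gadget has a two-element circuit consisting of an $\ell$-fact and an $m$-fact. Here $\ell=m$ is allowed. By the last observation, the markers of any two members of a circuit conflict.

\begin{lemma}
\label{lem:chain}
If $\ell\sim m$ and $m^*\sim n$, then $\ell\sim n$.
\end{lemma}

\begin{proof}
Take value-disjoint gadgets with circuits $\{t,u\}$ and $\{v,w\}$ witnessing the two conflicts, and make $\{u,v\}$ a wire. Then $\{t\}$ is safe, by selecting $v$, and $\{w\}$ is safe, by selecting $u$. The set $\{t,w\}$ is unsafe under both selections.
\end{proof}

A port $x$, with its markers and wires, is \emph{hot} if $P_x\sim P_x$ and $N_x\sim N_x$, and \emph{cold} otherwise.

\begin{lemma}
\label{lem:classes}
On hot markers, $\sim$ is an equivalence relation, and each marker is equivalent to its dual.
\end{lemma}

\begin{proof}
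The relation is reflexive and symmetric. If $\ell\sim m$, then $m^*\sim m^*$ and Lemma~\ref{lem:chain} give $\ell\sim m^*$. In particular $m\sim m^*$. If also $m\sim n$, the lemma applied to $\ell\sim m^*$ and $m\sim n$ gives $\ell\sim n$.
\end{proof}

We call the equivalence classes simply \emph{classes}. A \emph{fork} is a gadget with three terminals $t,u,v$ whose safe sets are exactly the subsets of $\{t\}$ and of $\{u,v\}$. A class \emph{has} a fork, or a long circuit, if one exists in some gadget with all its terminals' markers in that class.

\begin{theorem}[Dichotomy Theorem]
\label{thm:dichotomy}
Let $Q$ be normal.
\begin{enumerate}
\item Each of $\cqa{\Qpr}$ and $\cqa{\Qpu}$ is in PTIME or coNP-complete.
\item If both are in PTIME and no class has both a fork and a long circuit, then $\cqa{Q}$ is in PTIME.
\item If one of them is coNP-complete, or some class has both a fork and a long circuit, then $\cqa{Q}$ is coNP-complete.
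\end{enumerate}
\end{theorem}

The disjuncts of $\Qpr$ have no self-joins and share no relation names. Hence $\Qpr$ is certain exactly when one of its disjuncts is, and part~(1) for $\Qpr$ follows from Theorem~\ref{thm:kw}. The next section proves part~(1) for $\Qpu$.

\section{Queries with No Keyed Atom on a Cycle}
\label{sec:acyclic}

In this section $Q$ is any nonempty connected query with no keyed atom on a cycle. Ports and networks play no role.

\begin{theorem}
\label{thm:acyclic}
$\cqa{Q}$ is in PTIME or coNP-complete, and a correct alternative can be computed from $Q$.
\end{theorem}

\subsection{Probes and Switches}

A \emph{pointed instance} $(D,d)$ is a consistent instance with a distinguished value $d$, its \emph{point}, which need not occur in $D$. It is a \emph{stub} if $D$ is safe. It is a \emph{probe} if $d$ occurs exactly once in $D$, and this occurrence is at a non-key position.

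For an instance $I$, a value $b$ and a probe $C$, let $I+_bC$ be the union of $I$ with a copy of $C$ whose point is $b$ and whose other values are new. All keys of the copy are new, so the copy is contained in every repair. The \emph{tolerance} of $I$ at $b$ is
\[
\tol(I,b)=\{C \mid C\text{ is a probe and } I+_bC\text{ is safe}\}.
\]
It is the union of the sets $\tol(r,b)$ over the repairs $r$ of $I$.

Only finitely many tolerances exist. Consider the pairs $(p,X)$ in which $p$ is a subset of a disjunct and $X$ is a set of variables of $p$. The \emph{profile} of $(D,d)$ is the set of pairs for which $p$ has a match in $D$ that sends all of $X$ to $d$. A disjunct has a match in $D+_dC$ exactly when it can be partitioned into $p_1,p_2$, with set $X$ of common variables, so that $(p_1,X)$ is in the profile of $(D,d)$ and $(p_2,X)$ is in that of $C$. So the safety of $D+_dC$ depends only on the two profiles.

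Let $s$ be one plus $|Q|$ times the number of pairs. Let $\mC$ and $\mD$ be the finite sets of probes and of stubs with at most $s$ facts, up to isomorphism. Every probe has the profile of a member of $\mC$: keep one match for each pair in its profile, and the fact containing the point. Likewise, every stub has the profile of a member of $\mD$. Hence $\tol(I,b)$ is determined by $\tol(I,b)\cap\mC$, and every stub has the same tolerance at its point as some member of $\mD$.

\begin{definition}[Switch]
A \emph{switch} consists of an instance $I$, values $b_1,b_2$ (possibly equal), and probes $C_1\in\tol(I,b_1)$ and $C_2\in\tol(I,b_2)$, such that $I+_{b_1}C_1+_{b_2}C_2$ is unsafe.
\end{definition}

For example, $A(\ul x),R(\ul x,y),R(\ul z,y),B(\ul z)$ has a switch with $I=\emptyset$ and $b_1=b_2$. Its probes are $\{A(\ul a),R(\ul a,c)\}$ and $\{B(\ul a),R(\ul a,c)\}$, both with point $c$.

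\begin{lemma}
\label{lem:switch}
If $Q$ has a switch, then $\cqa{Q}$ is coNP-complete.
\end{lemma}

\begin{proof}
We reduce from the NP-complete problem \textsc{Monotone-3Sat}~\cite{GJ79}, in which each clause is entirely positive or entirely negative. For each variable $v$, take a copy $I^v$ of $I$, with values $b_1^v,b_2^v$. For each positive clause, take a new copy of $C_1$. Replace the fact containing its point by one fact for each variable $v$ of the clause, with $b_1^v$ in place of the point. These facts form one key-group. Treat negative clauses in the same way, using $C_2$ and $b_2^v$.

A repair selects one variable from each clause. It is then a value-disjoint union, over all $v$, of a repair of $I^v$ with copies of $C_1$ attached at $b_1^v$ and copies of $C_2$ attached at $b_2^v$. Several copies of a probe at one value map homomorphically onto a single copy. So $I^v$ can be repaired to falsify $Q$ exactly when $v$ is not selected by both a positive and a negative clause. The instance is therefore safe if and only if the formula is satisfiable.
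\end{proof}

The algorithm will only solve instances of the following kind directly.

\begin{definition}[Flat Instance]
A \emph{flat instance} has a specified set of \emph{main values} and consists of:
\begin{itemize}
\item all-key facts on main values;
\item keyed facts whose keys consist of main values, together with a separate copy of a stub from $\mD$ for each non-key position, the position holding the point of that copy;
\item copies of probes from $\mC$ attached at main values.
\end{itemize}
The copies of stubs and probes share no other values with each other or with the rest.
\end{definition}

A switch is \emph{basic} if $I$ is consistent, or if $I$ is flat, $b_1,b_2$ are main values, and $C_1,C_2\in\mC$. Without basic switches, a single repair is best at all main values simultaneously. It plays the role of the frugal repairs of~\cite{KS14,KOW24}.

\begin{lemma}
\label{lem:frugal}
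Suppose that $Q$ has no basic switch. Then every safe flat instance $I$ has a safe repair $r$ with $\tol(r,b)=\tol(I,b)$ for all main values $b$.
\end{lemma}

\begin{proof}
Attach every probe of $\tol(I,b)\cap\mC$ at every main value $b$. If the result is unsafe, take a minimal family of these attachments that makes $I$ unsafe. It has at least two members. Absorbing all but two of them into $I$ gives a flat instance with a switch, a contradiction. So the result has a safe repair, and its restriction to $I$ is the required $r$.
\end{proof}

\subsection{Flat Instances}

\begin{proposition}
\label{prop:flat}
One can compute from $Q$ a forbidden pattern problem $\Pi$ such that safety of flat instances reduces to $\Pi$, and $\Pi$ reduces to the complement of $\cqa{Q}$.
\end{proposition}

\begin{proof}
Go once through all keyed atoms and all their variables. Whenever the current variable $x$ also occurs in another atom, cut at $x$, separating from the rest the component that contains the keyed atom once $x$ is deleted. That atom is on no cycle, so it is the only atom of this component that contains $x$. In the resulting query $Q''$, every disjunct is either one keyed atom with markers, or consists of all-key atoms (markers included).

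A \emph{label} is a choice of one marker from each dual pair, so a marking assigns a label to each value. An \emph{option} for a keyed relation $R$ is a tuple of stubs from $\mD$, one for each non-key position. Consider an $R$-fact with distinct key values, together with the stubs of an option. The option \emph{fits} the labels $\gamma_1,\dots,\gamma_k$ if, when the key values carry these labels, the other values can be labeled so that $Q''$ is false on these facts. Similarly, a probe \emph{fits} $\gamma$ if it has a labeling that falsifies $Q''$ and gives its point the label $\gamma$.

We describe a flat instance by a structure on its main values. It contains the all-key facts on these values. It contains $R_L(\bar a)$ if $L$ is the nonempty set of options in the key-group $R(\ul{\bar a},-)$, and $U_C(a)$ if the probe $C$ is attached at $a$. Call a structure over this signature \emph{proper} if no tuple lies in $R_L$ and $R_{L'}$ with $L\ne L'$. The proper structures are exactly the descriptions of flat instances.

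A color is a label together with an option $o_R$ for each keyed relation $R$ whose key is a single attribute. A structure belongs to $\Pi$ if it has a coloring such that:
\begin{enumerate}
\item no all-key disjunct of $Q''$ has a match, the markers being read from the labels;
\item if $U_C(a)$ holds, then $C$ fits the label of $a$;
\item if $R_L(\bar a)$ holds, then some option in $L$ fits the labels of $\bar a$; for a single-attribute key, the option $o_R$ in the color of $a$ must be such an option.
\end{enumerate}
Each violation is a match of one of finitely many connected patterns. The patterns for (2) and (3) are single atoms with distinct variables.

\emph{From flat instances to $\Pi$.} By Lemma~\ref{lem:cut}, a flat instance is safe exactly when some repair and some labeling falsify $Q''$. The stubs of unselected facts are isolated and safe, so we may ignore them. A match of a keyed disjunct uses one keyed fact. A match of an all-key disjunct stays among the main values, or among the non-main values of one stub or probe, since no all-key fact connects these sets. Thus, once the main values are labeled, each key-group with its stubs and each probe can be handled independently. Equalities among key values are irrelevant, because keyed atoms have distinct variables. The resulting requirements are (1)--(3). So a flat instance is safe if and only if its description belongs to $\Pi$.

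\emph{From $\Pi$ to flat instances.} It remains to make an arbitrary structure $\mathfrak A$ proper. For a single-attribute key, replace all facts $R_L(a)$ with the same $R$ and $a$ by one fact, for the intersection of the sets $L$. By (3), this preserves the valid colorings. If the intersection is empty, then $\mathfrak A\notin\Pi$, and we output a fixed consistent instance that satisfies $Q$.

For longer keys we use a simple form of the sparsification technique of~\cite{FV98}. Let $c$ be the number of colors, and suppose that $R$ has $m$ nonempty sets of options. Choose a map $\chi_R$ from $[n]^2$ to these sets that takes all $m$ values on every rectangle $X\times Y$ with $|X|,|Y|\ge n/c$. A random map fails with probability at most $m4^n(1-1/m)^{n^2/c^2}$. So such maps exist for all $R$, for a constant $n$ that depends only on $Q$.

Define $\mathfrak A^\sharp$ by replacing each element $a$ by $n$ copies $(a,i)$. If $R$ has a key of length $k\ge2$, a fact $R_L(a_1,\dots,a_k)$ is placed on those tuples $((a_1,i_1),\dots,(a_k,i_k))$ for which $\chi_R(i_1,i_2)=L$. Every other fact is placed on all tuples of copies. The structure $\mathfrak A^\sharp$ is proper.

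A valid coloring of $\mathfrak A$ pulls back to $\mathfrak A^\sharp$. Conversely, given a valid coloring of $\mathfrak A^\sharp$, give $a$ a color carried by at least $n/c$ of its copies. A violation of (3) with $k\ge2$ would lift to copies of these colors by the choice of $\chi_R$. Any other violation would lift by choosing one such copy of each element. Hence $\mathfrak A\in\Pi$ if and only if $\mathfrak A^\sharp\in\Pi$, and we output a flat instance described by $\mathfrak A^\sharp$.
\end{proof}

\subsection{A Fixpoint Algorithm}

\begin{proposition}
\label{prop:fixpoint}
If $Q$ has no basic switch and $\Pi$ is in PTIME, then $\cqa{Q}$ is in PTIME.
\end{proposition}

Let $I$ be an instance, and let $\sigma$ assign a stub to each of its values. We write $\tol(\sigma(b))$ for the tolerance of this stub at its point. Define $I^\sigma$ as follows: at each non-key position of each fact, replace the value $b$ by the point of a new copy of $\sigma(b)$. We say that this copy \emph{stands for} $b$. If all stubs come from $\mD$, then $I^\sigma$ is flat, with the values of $I$ as its main values.

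Keys are unchanged, so the repairs of $I^\sigma$ are the instances $r^\sigma$, for repairs $r$ of $I$, together with some isolated stubs. These stubs affect neither safety nor the tolerances at values of $I$.

\medskip\noindent\textbf{Algorithm.} Initially, let $\sigma(b)$ be the empty stub for every $b$. Then repeat:
\begin{enumerate}
\item If $I^\sigma$ is unsafe, report that $I$ is unsafe.
\item For each value $b$ of $I$, find $\sigma'(b)\in\mD$ with $\tol(\sigma'(b))=\tol(I^\sigma,b)$.
\item If $\tol(\sigma'(b))=\tol(\sigma(b))$ for all $b$, report that $I$ is safe. Otherwise replace $\sigma$ by $\sigma'$.
\end{enumerate}
The stub in step~2 exists by Lemma~\ref{lem:frugal}. To find it, we test the flat instances $I^\sigma+_bC$ for $C\in\mC$. So each round takes polynomial time.

Write $\rho\le\sigma$ if $\tol(\rho(b))\subseteq\tol(\sigma(b))$ for all $b$.

\begin{lemma}
\label{lem:monotone}
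Let $\rho\le\sigma$ and let $r$ be a repair of $I$. If $r^\rho$ is safe, so is $r^\sigma$. Moreover, $\tol(r^\rho,b)\subseteq\tol(r^\sigma,b)$ for every value $b$ of $I$.
\end{lemma}

\begin{proof}
Start from a safe instance $r^\rho$ or $r^\rho+_bC$, and exchange its stubs one at a time. Everything outside a given stub is a probe attached at the point of that stub. This probe is tolerated by the old stub, hence by the new one.
\end{proof}

The empty stub tolerates all safe probes, so $\sigma'\le\sigma$ in the first round. By Lemma~\ref{lem:monotone} and induction, this holds in every round. Each round but the last removes a member of $\mC$ from some tolerance, so the number of rounds is linear in the size of $I$.

\begin{lemma}
\label{lem:sound}
If $I$ is safe, the algorithm does not report that it is unsafe.
\end{lemma}

\begin{proof}
Let $r$ be a safe repair, and let $\rho(b)$ be the stub $(r,b)$. The instance $r^\rho$ maps homomorphically to $r$, by a map that fixes the values of $I$. So $r^\rho$ is safe and $\tol(r,b)\subseteq\tol(r^\rho,b)$. Initially $\rho\le\sigma$. Whenever this holds, Lemma~\ref{lem:monotone} shows that $r^\sigma$ is safe and that
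\[
\tol(r,b)\subseteq\tol(r^\sigma,b)\subseteq\tol(I^\sigma,b)=\tol(\sigma'(b)).
\]
Thus step~1 does not stop, and $\rho\le\sigma'$.
\end{proof}

\begin{lemma}
\label{lem:complete}
If the algorithm reports that $I$ is safe, then it is.
\end{lemma}

\begin{proof}
Let $\sigma$ be the final assignment. By Lemma~\ref{lem:frugal}, $I$ has a repair $r$ such that $r^\sigma$ is safe and $\tol(r^\sigma,b)=\tol(\sigma(b))$ for all $b$. We show that $r$ is safe, by gluing copies of $r^\sigma$ into trees.

Each copy of $r^\sigma$ comes with its own copy of every value of $I$, and is an \emph{assembly}. Now let $X_1,X_2$ be value-disjoint assemblies, where $X_1$ has a stub standing for $b$ and $b'$ is a copy of $b$ in $X_2$. Delete that stub and put $b'$ at the vacated position. The resulting union is again an assembly; we call this operation a \emph{join}. Assemblies are consistent, because keys never change.

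\emph{Every assembly $X$ is safe, and $\tol(\sigma(e))\subseteq\tol(X,e')$ for each copy $e'$ of each value $e$ of $I$.} This holds for a single copy of $r^\sigma$. For a join, let $C$ be $X_1$ without the deleted stub, pointed at the vacated position. It is a probe, and $X=X_2+_{b'}C$. Since $X_1$ is safe, $C\in\tol(\sigma(b))$, and $\tol(\sigma(b))\subseteq\tol(X_2,b')$ by induction. So $X$ is safe. Now let $C'\in\tol(\sigma(e))$.
\begin{itemize}
\item If $e'$ belongs to $X_1$, then $X_1+_{e'}C'$ is safe by induction. The argument just given applies to the probe $C+_{e'}C'$ and shows that $X+_{e'}C'$ is safe.
\item If $e'$ belongs to $X_2$, then the consistent instance $X_2$ tolerates $C$ at $b'$ and $C'$ at $e'$. There is no basic switch, so it tolerates both together.
\end{itemize}

\emph{If a disjunct $q$ has a match $h$ in $r$, then it has a match in some assembly.} Delete from $G[q]$ the edges of all non-key positions. None of them lies on a cycle, so they connect the remaining components in a tree. We traverse this tree from a root, growing an assembly and assigning one of its copies of $r^\sigma$ to each component. The variables and atoms of a component are sent to their $h$-images in the assigned copy. The root receives the first copy.

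Suppose that the next tree edge is position $j$ of an atom $A$, holding the variable $x$. If the component of $x$ is already assigned, give the component of $A$ a new copy, and join the stub at position $j$ of the image of $A$ to the image of $x$. If instead the component of $A$ is already assigned, inspect position $j$ of the image of $A$. If it still holds a stub, join it to the value $h(x)$ of a new copy. In either case it now holds the value $h(x)$ of some copy, and we assign that copy to the component of $x$.

A position filled by a join never changes again. So in the end, each non-key position of the image of an atom holds the image of its variable. The same is true of key positions, whose edges lie within components. We have obtained a match.

The two claims together show that $r$ falsifies $Q$.
\end{proof}

This proves Proposition~\ref{prop:fixpoint}.

\subsection{Proof of Theorem~\ref{thm:acyclic}}

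If $Q$ has a basic switch, or $\Pi$ is NP-complete, then $\cqa{Q}$ is coNP-complete by Lemma~\ref{lem:switch} or Proposition~\ref{prop:flat}. In the remaining case, $\Pi$ is in PTIME by Theorem~\ref{thm:mmsnp}, and Proposition~\ref{prop:fixpoint} applies. Since the alternative for $\Pi$ is computable, we only need to decide whether a basic switch exists.

A switch with consistent $I$ remains a switch if we keep only the facts of one match of $Q$ and the two facts containing the points of the probes. So it suffices to search among those with at most $|Q|+2$ facts in total.

For flat switches, fix $C_1,C_2\in\mC$ and add unary relations $V_1,V_2$ to the signature of $\Pi$. Let $\Pi_i$ be the variant of $\Pi$ that treats $V_i$ like $U_{C_i}$ and ignores the other new relation. Let $\Pi_{12}$ treat both in this way. The intersection $\Pi_1\cap\Pi_2$ is a forbidden pattern problem, with pairs of colors. A flat switch with probes $C_1,C_2$ gives a structure in $(\Pi_1\cap\Pi_2)\setminus\Pi_{12}$.

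Conversely, any structure in this set can be made proper as in Proposition~\ref{prop:flat}, without leaving the set. It then describes a safe flat instance and a family of probes that are tolerated one at a time, but not together. As in Lemma~\ref{lem:frugal}, this yields a flat switch. So a flat switch exists exactly when $\Pi_1\cap\Pi_2\not\subseteq\Pi_{12}$ for some $C_1,C_2$. This is decidable by Theorem~\ref{thm:mmsnp}. \qed

\medskip
If every key is a single attribute, the signature of $\Pi$ is unary, and $\Pi$ is trivially in PTIME. For connected Berge-acyclic queries with such keys, the criterion is therefore simpler: the problem is coNP-complete if there is a switch, and in PTIME otherwise.

\section{The PTIME Algorithm}
\label{sec:ptime}

We return to a normal query $Q$ and prove part~(2) of Theorem~\ref{thm:dichotomy}. By Lemma~\ref{lem:net}, it suffices to solve $\net$. A network without wires is safe exactly when its private facts are safe for $\Qpr$ and its public facts are safe for $\Qpu$. By assumption, this can be tested in PTIME. We now allow hot wires, and then cold ones.

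\subsection{Hot Wires}

\begin{lemma}
\label{lem:matroid}
Suppose that a class $K$ has no fork. If all terminals of a gadget $(M,S)$ have markers in $K$, then its safe sets are the independent sets of a matroid.
\end{lemma}

\begin{proof}
The safe sets include $\emptyset$ and are closed under subsets. Let $Y,Z$ be safe with $|Y|<|Z|$. We show by induction on $|Y\setminus Z|$ that some member of $Z\setminus Y$ can be added to $Y$. This is clear if $Y\subseteq Z$. Otherwise pick $t\in Y\setminus Z$ and put $Y_0=Y\setminus\{t\}$. Two applications of the induction hypothesis give distinct $u,v\in Z\setminus Y$ such that $Y_0\cup\{u,v\}$ is safe. If neither $Y\cup\{u\}$ nor $Y\cup\{v\}$ were safe, then $(M+Y_0,\{t,u,v\})$ would be a fork.
\end{proof}

\begin{proposition}
\label{prop:hot}
Under the assumptions of Theorem~\ref{thm:dichotomy}(2), safety of networks with only hot wires is in PTIME.
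\end{proposition}

\begin{proof}
Let $S$ be the set of facts in the wires of $M$, and let $M_0$ be the rest. If $M_0$ is unsafe, so is $M$. Otherwise $(M_0,S)$ is a gadget whose safe sets we can recognize in PTIME. We must select one fact from each wire so that the selection contains no circuit. By Lemma~\ref{lem:classes}, each wire and each circuit lies within one class. So the classes can be solved separately. Let $W$ be the set of wires of a class $K$.

If $K$ has no long circuit, introduce a Boolean variable for each wire in $W$, and a clause for each unsafe set of at most two of their facts. This gives an equivalent instance of \textsc{2Sat}.

Otherwise $K$ has no fork. Call a subset of $W$ \emph{$P$-independent} if its private facts form a safe set, and \emph{$N$-independent} if its public facts do. Both notions define matroids, by Lemma~\ref{lem:matroid}. Since $M_0$ has no wires and $\Qpr,\Qpu$ share no relation, a selection is safe exactly when its private part and its public part are both safe. We therefore have to partition $W$ into a $P$-independent set and an $N$-independent set, and Theorem~\ref{thm:edmonds} applies.
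\end{proof}

\begin{example}
For $H$, the matroids can be described directly. Start from an instance $I$, and add the wires for all values and both ports. On the public side, each circuit is contained in a set $\{N_x(a),N_y(a)\}$, so the circuits are pairwise disjoint.

On the private side, take the key-groups of $R$ and $S$ as nodes. Join $R(\ul a,-)$ to $S(\ul b,-)$ if both $R(\ul a,b)$ and $S(\ul b,a)$ are present. The terminals of these nodes are $P_x(a)$ and $P_y(b)$. A match arises when both ends of an edge select it and both terminals are present. A component can avoid this if it has a cycle, a fact belonging to no edge, or a node whose terminal is absent: orient the selections toward that place. Otherwise it is a tree, with fewer edges than nodes, and some edge is selected twice.

So the private circuits are the terminal sets of certain components, and they too are pairwise disjoint. A family of disjoint circuits defines a matroid. Hence one call to matroid partition decides $\cqa{H}$.
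\end{example}

\subsection{Cold Wires}

\begin{lemma}
\label{lem:cold}
There is a set $F$ containing one marker of each cold port such that no two members of $F$, equal or distinct, conflict.
\end{lemma}

\begin{proof}
We build $F$ one port at a time. Suppose that neither marker $\ell,\ell^*$ of the next port can be added. Then each conflicts with itself or with a member of $F$. They do not both conflict with themselves, since the port is cold. If $\ell\sim f$ and $\ell^*\sim f'$ with $f,f'\in F$, then $f\sim f'$ by Lemma~\ref{lem:chain}, a contradiction. Up to symmetry, the remaining case is $\ell\sim\ell$ and $\ell^*\sim f$. Here Lemma~\ref{lem:chain} gives $\ell\sim f$, which is the previous case.
\end{proof}

Call a fact of a cold wire \emph{preferred} if its marker belongs to $F$.

\medskip\noindent\textbf{Algorithm.} Given a network $M$, repeat:
\begin{enumerate}
\item Let $M_0$ be $M$ without the facts of its cold wires. If $M_0$ is unsafe, report that $M$ is unsafe.
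\item If some cold wire $\{t,u\}$, with $t$ preferred, makes $M_0+t$ unsafe, then delete $t$ and make $u$ a fixed fact. If there is no such wire, report that $M$ is safe.
\end{enumerate}
All tests are covered by Proposition~\ref{prop:hot}, and each round but the last removes a wire. So the running time is polynomial.

The answer in step~1 is clearly correct. The change in step~2 does not affect safety, since no falsifying repair can select $t$. Suppose that the algorithm stops in step~2, and consider the gadget formed by $M_0$ and all preferred facts of the remaining cold wires. It has no circuit of size one. A larger circuit would give a conflict within $F$. So all preferred facts can be selected together, and $M$ is safe. This proves part~(2) of Theorem~\ref{thm:dichotomy}.

\section{The coNP-complete Case}
\label{sec:hard}

We prove part~(3) of Theorem~\ref{thm:dichotomy}. By Lemma~\ref{lem:net}, it suffices to show that $\net$ is NP-hard. An instance over the relations of $\Qpr$, or of $\Qpu$, is a network without wires, and it is safe as a network exactly when it is safe for that query. This settles the case where one of these queries is hard.

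Now suppose that a class $K$ has a fork and a long circuit. All terminals below have markers in $K$, and all copies of gadgets use disjoint values.

\medskip\noindent\textbf{Links.} We can connect any two terminals $t,u$, even if their markers are not dual. The duals of their markers belong to $K$, so they conflict. Take a gadget with a circuit $\{t',u'\}$ witnessing this, and form the wires $\{t,t'\}$ and $\{u,u'\}$. A falsifying repair must select at least one of $t,u$, and the added gadget is safe if it selects either one. Selecting both never helps. So this \emph{link} behaves like a wire $\{t,u\}$.

\medskip\noindent\textbf{Selectors.} An \emph{$(i,j)$-selector} is a gadget whose terminals form two groups, of sizes $i$ and $j$, and whose safe sets are exactly the subsets of either group. A fork is a $(1,2)$-selector.

\begin{lemma}
For $i\ge1$ and $j\ge2$, an $(i,j)$-selector can be built in time polynomial in $i+j$.
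\end{lemma}

\begin{proof}
We show how to enlarge either group by one. Take a selector with groups $A,B$, a terminal $a\in A$, and a new fork with terminals $t,u,v$. Link $a$ to $t$, and put $A'=(A\setminus\{a\})\cup\{u,v\}$. Then $A'$ is safe, by selecting $a$, and $B$ is safe, by selecting $t$. A set that meets both $B$ and $A\setminus\{a\}$ is unsafe. A set that meets both $B$ and $\{u,v\}$ is also unsafe, because it permits neither $a$ nor $t$. So $A',B$ are the groups of a selector.
\end{proof}

\noindent\textbf{The reduction.} Fixing all but three members of a long circuit gives a \emph{clause gadget}: it has three terminals, and only the set of all three is unsafe. Take a \textsc{3Sat} formula with three literal occurrences in each clause. For each variable, take a selector with a terminal in the first group for each positive occurrence and a terminal in the second group for each negative occurrence. Unused terminals are left out. For each clause, take a clause gadget, and link its three terminals to the selector terminals of its three occurrences.

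Call an occurrence \emph{active} if its link selects the selector terminal. The network is safe exactly when the active occurrences can be chosen so that each clause has one, and no variable is active with both signs. This holds if and only if the formula is satisfiable. The proof of Theorem~\ref{thm:dichotomy} is complete, and Theorem~\ref{thm:main} follows by Appendix~\ref{sec:simplify}.

\section{Related Work}
\label{sec:related}

Consistent query answering originates with Arenas, Bertossi and Chomicki~\cite{ABC99}. Reductions of the type used in Lemma~\ref{lem:switch}, where a key-group selects a literal of a clause, go back to~\cite{CM05,FM07}. The dichotomy of Koutris and Suciu~\cite{KS14} was extended to arbitrary keys in~\cite{KW17}, a result that we use and do not reprove. Figueira et al.~\cite{FPSS23} gave a single fixpoint algorithm for the tractable self-join-free queries and the tractable path queries.

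The closest work on self-joins is that of Koutris, Ouyang and Wijsen~\cite{KOW21,KOW24}. Their classes consist of single conjunctive queries with simple keys, and their algorithm for trees is also a fixpoint computation justified by frugal repairs. Within those classes their results are finer than ours: they allow constants, give syntactic criteria, and identify the first-order cases. The two-atom dichotomy of~\cite{PSS24} is incomparable with Theorem~\ref{thm:main}, since it covers queries such as $H'$.

Fontaine~\cite{Fon15} showed that a dichotomy for all unions of conjunctive queries under keys would imply the dichotomy for conservative constraint satisfaction. Lutz and Wolter~\cite{LW15} matched classes of consistent query answering problems, under denial and GAV constraints, with constraint satisfaction and MMSNP. Encoding partial matches by colors, as in Lemma~\ref{lem:cut} and Proposition~\ref{prop:flat}, is standard in that literature~\cite{FV98,LW15}.

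Two further ideas come from constraint satisfaction. The absence of switches, and the absence of conflicts in Lemma~\ref{lem:cold}, are versions of the independence property of Cohen et al.~\cite{CJJK00}. The alternative between simulating fan-out and having a matroid structure, with matroid algorithms for the bipartite case, is due to Feder~\cite{Fed01} and Feder and Ford~\cite{FF06}. The parts specific to this paper are the elimination of non-key positions in Section~\ref{sec:acyclic}, and the reduction of tame queries to networks together with their analysis by conflicts.

\section{Conclusion}

We have proved a PTIME/coNP-complete dichotomy for tame, constant-free unions of conjunctive queries under primary keys. It is effective when no keyed atom lies on a cycle. For general tame queries, we do not give a procedure that decides the condition of Theorem~\ref{thm:dichotomy}, and it would be useful to have a syntactic form of it. We also do not treat constants, which prevent gadgets from being copied onto disjoint values. Our results make no claim about Conjecture~\ref{conj} for queries that are not tame.

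\appendix

\section{Reducing to Normal Queries}
\label{sec:simplify}

The first two propositions below derive Theorem~\ref{thm:main} from Theorem~\ref{thm:dichotomy}. The first also derives Theorem~\ref{thm:effective} from Theorem~\ref{thm:acyclic}.

\begin{proposition}
From $Q$ one can compute connected queries $Q_1,\dots,Q_m$, each a union of connected components of disjuncts of $Q$, with the following properties. If every $\cqa{Q_j}$ is in PTIME, so is $\cqa{Q}$. If some $\cqa{Q_j}$ is coNP-complete, so is $\cqa{Q}$.
\end{proposition}

\begin{proof}
By distributivity, $Q$ is equivalent to the conjunction of all unions obtained by choosing one component from each disjunct. Repeatedly remove a conjunct that is implied, on consistent instances, by another remaining one. This implication is decidable, since a counterexample can be shrunk to at most $|Q|$ facts. Let $Q_1,\dots,Q_m$ remain. Then $Q$ is certain exactly when every $Q_j$ is, which gives the first property.

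For the second, fix $j$. For each $i\ne j$, choose a consistent instance that satisfies $Q_i$ but not $Q_j$. Add value-disjoint copies of these to a given instance $I$. Since $Q_j$ is connected, $Q$ is certain on the result if and only if $Q_j$ is certain on $I$.
\end{proof}

Each $Q_j$ inherits from $Q$ both tameness and the absence of keyed atoms on cycles.

\begin{proposition}
For every connected tame query there is a normal query such that the two certainty problems reduce to each other.
\end{proposition}

\begin{proof}
Let $A$ be an all-key atom whose name is not repeated. Group its positions according to the component of $G[Q]-A$ that contains their variables, and write it as $A(\bar x_1,\dots,\bar x_m)$. If $m\ge2$, replace it by new all-key atoms $A_1(\bar x_1,z),\dots,A_m(\bar x_m,z)$, where $z$ is a new variable. This is a variant of a decomposition in~\cite{KS14}. In one direction, we split each $A$-fact using a new value for $z$. In the other, we join the $A_i$ on $z$ and project $z$ away. All these facts belong to every repair, so both reductions are correct.

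The new edges at $z$ lie on no cycle, and the cycles are otherwise unchanged. So the query stays tame. After all such replacements, the cycles through a non-repeated all-key atom lie in a single biconnected component.

Declare a name public if it is repeated, or if its atom shares a cycle with an atom whose name is repeated. All other names are private. Let $Z$ be a cycle containing a public atom $A$. We claim that the biconnected component of $Z$ contains an atom with a repeated name. This is clear if the name of $A$ is repeated. Otherwise $A$ lies on a cycle $Z'$ with such an atom. Then $A$ is all-key by tameness, so $Z'$ lies in the same biconnected component as $Z$.

Every atom of $Z$ therefore shares a cycle with an atom whose name is repeated. So it is public, and it is all-key by tameness.
\end{proof}

Finally, we treat relations that are promised to satisfy their keys, using an observation of~\cite{KS14}.

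\begin{proposition}
\label{prop:consistent}
Theorem~\ref{thm:main} remains true if some relations that are not repeated are required to be consistent in the input.
\end{proposition}

\begin{proof}
All-key relations are always consistent, so let $R$ be keyed. Replace its atom by two atoms $R_1,R_2$ with the same arguments and keys, and with no promise. A consistent $R$ is simulated by copying it into both relations. Conversely, given $R_1$ and $R_2$, put a tuple into $R$ if it is the only member of its key-group in both. Such tuples belong to both relations in every repair. For any other key, a repair can avoid having a common tuple in $R_1$ and $R_2$. So the two problems are equivalent.

Every other atom on a cycle through $R_1$ or $R_2$ lay on a cycle through the keyed atom $R$, so its name is not repeated. Hence the new query is tame.
\end{proof}

\end{document}
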